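# Asynchronous Relaxation for Convex Problems and the Lovász Local Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider damped asynchronous relaxation for a differentiable convex dual cost with a nonempty compact optimal set. This covers problems, such as multicommodity flow and monotropic programming, whose relaxation mappings are not monotone. We show that the stepsizes that are safe for all costs are governed by Shearer's condition from the Lovász local lemma, applied to the graph of concurrent updates. Suppose that information is delivered in causal order, staleness is bounded, every block is updated infinitely often, and the stepsizes are bounded below and satisfy Shearer's condition uniformly. Then every limit point of the prices is optimal and the flows converge. No Lipschitz or curvature assumption is needed. Conversely, any finite update pattern with a negative Shearer polynomial can be repeated so as to produce divergence on a quadratic program. In particular, a constant stepsize works for all such problems and all causal schedules of staleness at most $B\ge1$ if and only if it does not exceed $B^B/(B+1)^{B+1}$. Without causal delivery no positive stepsize works for all problems, even for $B=2$.

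## 1. Introduction

We are concerned with the problem

$$\text{minimize }\sum_{j=1}^m g_j(f_j)\qquad\text{subject to }\sum_{j=1}^m E_jf_j=b, \tag{1}$$

where the $f_j$ are vectors, called flows, and the $E_j$ are matrices. Two conditions are imposed on the costs throughout:

a) $g_j$ is closed, proper and strictly convex.

b) The conjugate $g_j^*$ is real valued. In view of a), it is then continuously differentiable.

Two cases of particular interest are:

1) The *monotropic case*, where each $f_j$ is a scalar and the constraint matrix is arbitrary.

2) The *multicommodity case*, where $f_j$ lists the flows of several commodities on arc $j$ of a network, and $g_j$ couples them.

The dual problem is the unconstrained minimization of

$$q(p)=\sum_j g_j^*(E_j'p)-b'p. \tag{2}$$

If the price vector $p$ minimizes $q$, the flows $f_j(p)=\nabla g_j^*(E_j'p)$ form the unique solution of (1). We split $p$ into blocks $p_1,\dots,p_n$, one for each processor. After distributing the linear term among the others, we can write

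$$q=\phi_1+\dots+\phi_m, \tag{3}$$

where $\phi_j$ is a real valued differentiable convex function of the blocks in some set $N_j$. Our convergence results hold for every function of the form (3).

In an asynchronous relaxation step, a processor minimizes $q$ over its own block, using possibly outdated values of the other blocks. It then moves a fraction $\gamma$ of the way to the minimizer.

For single commodity networks, Bertsekas and El Baz [1] proved convergence with $\gamma=1$ and unbounded delays when the optimal prices are essentially unique. Tseng, Bertsekas and Tsitsiklis [2] removed the uniqueness requirement for $\gamma<1$ and bounded delays. Both results rest on the order structure of networks. An observation of Tseng, reported in [1], shows that among monotropic programs this structure extends no further than networks with positive gains.

For general problems, sequential relaxation needs no regularity beyond a) and b) [3], [4]. The same is true of synchronous parallel relaxation if the steps are averaged [5]. With delays, the available analyses bound the error caused by old information through a Lipschitz constant, and the stepsize depends on that constant. See [6], [7], [8], [9] for gradient methods. The closest earlier work is that of Tai and Tseng [10], who treat damped exact subspace minimization with bounded delays under strong convexity and a Lipschitz-type condition.

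The question addressed here is which stepsizes are safe for *all* convex costs. We show that the answer depends only on which updates are concurrent, and that it coincides with Shearer's sharp form [11], [12] of the Lovász local lemma [13]. The reason is an identity. Each asynchronous iterate is an affine combination of the starting point and the minimizers computed so far, and the coefficients are given by Shearer's polynomials. When these are nonnegative, Jensen's inequality guarantees that $q$ falls by at least the sum of the damped decreases seen by the processors in their outdated data. The condition is needed only among processors that share a term $\phi_j$, so it does not involve the size of the network.

Section 2 derives the identity. Section 3 proves convergence, and gives a rate estimate that allows unbounded delays. Section 4 shows that the condition is sharp and that causal delivery cannot be dispensed with.

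Propositions 1 and 2 below are known facts about the local lemma, proved here for completeness. The number $B^B/(B+1)^{B+1}$ is also the known oscillation threshold of a linear delay difference equation [14], and Shearer's polynomials have been used to define random executions of concurrent systems [15]. Their role in optimization appears to be new. We do not improve on [1], [2] for single commodity networks. When the optimal prices are not unique, we prove that the prices approach the optimal set, not that they converge to one point of it.

A prime denotes transposition, $t_+=\max\{t,0\}$, and $[k]=\{1,\dots,k\}$, which is empty for $k\le0$.

## 2. Structure of an Asynchronous Computation

Number the updates $1,2,\dots$ in order of completion. Update $k$ adds $\gamma_kd^k$ to the price vector, where $0<\gamma_k\le1$ and $d^k$ is zero outside one block $i_k$. For a finite set $S$ of updates let

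$$p(S)=p^0+\sum_{l\in S}\gamma_ld^l,\qquad p^k=p([k]).$$

The *view* $V_k\subset[k-1]$ consists of the updates reflected in the data used for update $k$. Since a buffer holds a past value of a block, $V_k$ contains an initial segment of the updates of each block, and no others. We set

$$x^k=p(V_k),\qquad y^k=x^k+d^k,$$

and require that $y^k$ minimize $q$ over block $i_k$, with the other blocks fixed as in $x^k$. Any minimizer may be chosen. We call this the *damped asynchronous relaxation method* (damped ARM).

Write $l\prec k$ if $l\in V_k$. Two distinct updates are *concurrent* if neither is in the view of the other. Let $U_j$ be the set of updates of blocks in $N_j$. The *staleness* $\tau_k^j$ of $k\in U_j$ is the least $\tau$ such that $V_k$ contains all earlier elements of $U_j$, except possibly the last $\tau$.

**Assumption 1 (causality):** For each $j$, the relation $\prec$ is transitive on $U_j$.

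Thus a processor that sees an update also sees the relevant updates on which it was based. This is the causal order of Lamport [16]. It holds in each of the following situations, none of which makes a processor wait for a message.

1) Prices are read from a shared memory in atomic snapshots. Each view is then of the form $[l]$.

2) Each message carries all the buffers of the sender, with version numbers, and the receiver keeps the newest version of each block. The set of updates known to a processor is then always closed under $\prec$.

3) Each $N_j$ has at most two elements, as in the multicommodity case with one processor per node, and messages on a link arrive in the order sent.

To verify 3), let $r\prec l\prec k$ in $U_j$. If $l$ and $k$ belong to the same processor, then $V_l\subset V_k$. Otherwise $r$ is an earlier update of the processor of $k$ or of the processor of $l$. In every case $r\in V_k$.

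For the rest of this section we fix $j$, discard the updates outside $U_j$ and the blocks outside $N_j$, renumber the updates, and drop the index $j$. Then $\prec$ is a partial order. A finite set $S$ is *closed* if $V_l\subset S$ for all $l\in S$. The sets $[k]$ and $V_k$ are closed.

For any finite set $A$ of updates define

$$Z(A)=\sum_{C}\ \prod_{l\in C}(-\gamma_l), \tag{4}$$

where $C$ ranges over the chains of $\prec$ in $A$, including the empty chain. Chains are the independent sets of the graph that joins concurrent updates, so $Z$ is Shearer's polynomial for that graph. If $\Gamma(k)$ is the set of updates concurrent with $k$, then

$$Z(A\cup\{k\})=Z(A)-\gamma_kZ(A\setminus\Gamma(k)),\qquad k\notin A. \tag{5}$$

*Shearer's condition* is that $Z([k])>0$ for all $k$. Equivalently, the ratios

$$\rho_k=\frac{Z([k])}{Z([k-1])}=1-\gamma_k\frac{Z(V_k)}{Z([k-1])} \tag{6}$$

are all positive.

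**Proposition 1:** Suppose that $Z([k])>0$ for all $k\le K$. Then $Z$ is positive on the subsets of $[K]$ and nonincreasing under inclusion. Moreover

$$Z(A\cup\{k\})\ge\rho_kZ(A),\qquad \forall\, k\le K,\ A\subset[k-1]. \tag{7}$$

**Proof:** Let $r(k|A)=Z(A\cup\{k\})/Z(A)$. We claim that if $Z$ is positive on all subsets of $D$, then

$$1\ge r(k|A)\ge r(k|D),\qquad A\subset D,\ k\notin D.$$

We use induction on $|D|$. By (5),

$$r(k|A)=1-\gamma_k/\Pi_A,\qquad \Pi_A=Z(A)/Z(A\setminus\Gamma(k)). \tag{8}$$

Adding the elements of $A\cap\Gamma(k)$ to $A\setminus\Gamma(k)$ one at a time expresses $\Pi_A$ as a product of ratios $r(l|\cdot)$. Express $\Pi_D$ in the same way, adding the elements of $A\cap\Gamma(k)$ first and in the same order. By the induction hypothesis, each factor of $\Pi_A$ is at least the corresponding factor of $\Pi_D$, and all factors lie in $(0,1]$. Hence $\Pi_A\ge\Pi_D>0$, which proves the claim.

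The proposition follows by induction on $k$, taking $D=[k-1]$. Q.E.D.

The next proposition gives stepsize rules that imply Shearer's condition.

**Proposition 2:** Let $0<\alpha<1$. We have $\rho_k\ge1-\alpha$ for all $k$ in either of the following cases:

a) $\gamma_k\le\alpha(1-\alpha)^{\tau_k}$ for all $k$.

b) Each update is concurrent with at most $\Delta$ others, and $\gamma_k\le\alpha(1-\alpha)^\Delta$ for all $k$.

In case b) the staleness is at most $2\Delta$.

**Proof:** a) Assume the bound for the indices below $k$. Since $[k-1-\tau_k]\subset V_k$, Proposition 1 gives

$$Z(V_k)\le Z([k-1-\tau_k])\le(1-\alpha)^{-\tau_k}Z([k-1]).$$

The bound for $k$ follows from (6).

b) By induction on $|A|$ we have $Z(A)>0$ and $r(k|A)\ge1-\alpha$ for all $k\notin A$. Indeed $\Pi_A$ in (8) is a product of at most $\Delta$ ratios, each at least $1-\alpha$.

Finally, if $l<k$ are concurrent, then by transitivity every update between them is concurrent with $l$ or with $k$. Hence $k-l\le2\Delta$. Q.E.D.

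For $B\ge1$, the maximum of $\alpha(1-\alpha)^B$ is attained at $\alpha=1/(B+1)$, and equals

$$\bar\gamma_B=\frac{B^B}{(B+1)^{B+1}}>\frac1{e(B+1)}. \tag{9}$$

We come now to the identity on which the paper is based. For a closed set $S$ define

$$c_0(S)=Z(S),\qquad c_l(S)=\gamma_l\,Z(\{k\in S\mid l\prec k\}),\quad l\in S.$$

**Proposition 3:** Let $b^0,b^1,\dots$ be vectors, and define $a(S)$ recursively on closed sets by

$$a(S)=b^0+\sum_{l\in S}\gamma_l\,\big(b^l-a(V_l)\big). \tag{10}$$

Then

$$a(S)=c_0(S)\,b^0+\sum_{l\in S}c_l(S)\,b^l, \tag{11}$$

and the coefficients in (11) sum to one.

**Proof:** Classifying the nonempty chains by their greatest element, we obtain

$$Z(A)=1-\sum_{k\in A}\gamma_kZ(A\cap V_k).$$

Apply this to $A=S$ and to $A=\{k\in S\mid l\prec k\}$. Since $V_k\subset S$ for $k\in S$, we get

$$c_0(S)=1-\sum_{k\in S}\gamma_kc_0(V_k),\qquad c_l(S)=\gamma_l-\sum_{k\in S,\ l\prec k}\gamma_kc_l(V_k).$$

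These equations say that the right side of (11) satisfies the recursion (10), whose solution is unique. If all $b^l$ equal $b^0$, that solution is $a(S)=b^0$, so the coefficients sum to one. Q.E.D.

The prices $p(S)$ satisfy (10) with $b^0=p^0$ and $b^l=y^l$. Under Shearer's condition, therefore, *$p(S)$ is a convex combination of $p^0$ and the points $y^l$, $l\in S$.*

For a convex function $h$ let

$$\Phi_h(S)=c_0(S)h(p^0)+\sum_{l\in S}c_l(S)h(y^l),\qquad G_h(S)=\Phi_h(S)-h(p(S)).$$

Under Shearer's condition $G_h\ge0$, by Jensen's inequality. Note that $G_h$ is unchanged when an affine function is added to $h$. By Proposition 3, $\Phi_h$ satisfies (10) with $b^0=h(p^0)$ and $b^l=h(y^l)$. Since $\Phi_h(V_l)=h(x^l)+G_h(V_l)$, this reads

$$\Phi_h(S)=h(p^0)+\sum_{l\in S}\gamma_l\big[h(y^l)-h(x^l)-G_h(V_l)\big]. \tag{12}$$

Identity (12) is linear in $h$ and makes no use of how the $y^l$ were chosen. It can thus be applied to each term of (3) separately.

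## 3. Convergence Analysis of Damped Asynchronous Relaxation

We return to the original numbering. Objects formed from $U_j$ carry the superscript $j$, and $\Phi^j_h(S)$, $G^j_h(S)$ refer to the set $S\cap U_j$. We abbreviate $G^j_{\phi_j}$ to $G^j$. Let

$$\delta_k=q(x^k)-q(y^k)\ge0$$

be the decrease seen by update $k$ in its own data. Summing (12) over the terms of (3) gives

$$q(p^k)+\sum_jG^j([k])=q(p^0)-\sum_{l\le k}\gamma_l\Big[\delta_l+\sum_{j:\,l\in U_j}G^j(V_l)\Big]. \tag{13}$$

If Shearer's condition holds on each $U_j$, it follows that

$$q(p^k)\le q(p^0)-\sum_{l\le k}\gamma_l\delta_l. \tag{14}$$

This is the inequality satisfied by sequential damped relaxation. The delays contribute no error term.

**Assumption 2:** The set $P^*$ of minimizers of $q$ is nonempty and compact.

The level sets of $q$ are then compact, so the points $y^k$ exist. We denote the minimal value by $q^*$.

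**Assumption 3:** Every block is updated infinitely often. There are $B$ and $\varepsilon\in(0,1)$ such that for all $j$ and all $k\in U_j$,

$$\tau_k^j\le B,\qquad\gamma_k\ge\varepsilon,\qquad\rho_k^j\ge\varepsilon.$$

The order of the updates and the relative speeds of the processors are otherwise arbitrary. We can now state the main convergence theorem.

**Proposition 4:** Let Assumptions 1, 2 and 3 hold. Then the sequence $\{p^k\}$ generated by the damped ARM is bounded, all its limit points belong to $P^*$, and $q(p^k)\to q^*$. If $q$ is the dual cost (2), the flows $f_j(p^k)$ converge to the solution of (1).

**Proof:** By (14), $\{p^k\}$ is bounded. Each block of $x^k$ is a block of an earlier iterate, so $\{x^k\}$ is bounded too. By (13) and $\gamma_k\ge\varepsilon$,

$$\delta_k\to0,\qquad G^j(V_k)\to0\quad\text{as }k\to\infty\text{ in }U_j. \tag{15}$$

We first compare the weights of nearby sets. Fix $j$, and let $S_0\subset S\subset S'$ be closed subsets of $U_j$, where $S_0$ is an initial segment of $U_j$ and $|S'\setminus S_0|\le B$. For any set $A$, Proposition 1 gives

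$$Z(A\cap S)\le Z(A\cap S_0)\le\varepsilon^{-B}Z(A\cap S').$$

The second inequality is obtained by adding the elements of $A\cap(S'\setminus S_0)$ in increasing order and using (7). Thus each weight of $S$ is at most $\varepsilon^{-B}$ times the corresponding weight of $S'$, and

$$\Phi^j_h(S)\le\varepsilon^{-B}\,\Phi^j_h(S')\qquad\text{if }h\ge0. \tag{16}$$

Next we show that

$$G^j([k])\to0,\qquad\forall\,j. \tag{17}$$

Let $l$ be the $(B+1)$st element of $U_j$ after $k$. Then $V_l\cap U_j$ consists of $[k]\cap U_j$ and at most $B$ further elements. Let $h$ be $\phi_j$ minus its tangent plane at $x^l$, so that $h\ge0$ and $h(x^l)=0$. By (16),

$$G^j([k])\le\Phi^j_h([k])\le\varepsilon^{-B}\Phi^j_h(V_l)=\varepsilon^{-B}G^j(V_l).$$

Together with (15), this proves (17).

Now let $p^k\to\bar p$ along a subsequence $\mathcal K$, and suppose that $\nabla q(\bar p)\ne0$. Let $I$ be the set of blocks $i$ with $\nabla_iq(\bar p)=0$. Let $h_j\ge0$ be $\phi_j$ minus its tangent plane at $\bar p$, and put

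$$\Psi(k)=\sum_j\Phi^j_{h_j}([k])=\sum_j\big[h_j(p^k)+G^j([k])\big].$$

By (17), $\Psi(k)\to0$ along $\mathcal K$. By (12),

$$\Psi(l)-\Psi(l-1)\le\gamma_l\big[-\delta_l-\nabla q(\bar p)'d^l\big],$$

so $\Psi$ does not increase at an update of a block in $I$.

For $k\in\mathcal K$, let $l(k)$ be the first update after $k$ of a block outside $I$. Then

$$0\le\Psi(l(k)-1)\le\Psi(k)\to0.$$

Passing to a further subsequence, we may assume that all the $l(k)$ update the same block $i\notin I$, and that $x^{l(k)}\to\bar x$. For each $j$ with $i\in N_j$, Jensen's inequality and (16) give

$$h_j(x^{l(k)})\le\Phi^j_{h_j}(V_{l(k)})\le\varepsilon^{-B}\,\Psi(l(k)-1)\to0.$$

So $\bar x$ minimizes $h_j$, that is, $\nabla\phi_j(\bar x)=\nabla\phi_j(\bar p)$. These are all the terms that involve block $i$, and therefore

$$\nabla_iq(\bar x)=\nabla_iq(\bar p)\ne0.$$

Choose $v$, zero outside block $i$, with $q(\bar x+v)<q(\bar x)$. Then

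$$\liminf\delta_{l(k)}\ge q(\bar x)-q(\bar x+v)>0,$$

which contradicts (15).

Hence every limit point is optimal. The remaining assertions follow from the boundedness of $\{p^k\}$ and the continuity of $q$ and $\nabla g_j^*$. Q.E.D.

By Proposition 2, the inequalities in Assumption 3 hold for a constant stepsize $\gamma\le\bar\gamma_B$ if the staleness is at most $B$. They also hold for $\gamma\le\bar\gamma_\Delta$ if each update is concurrent with at most $\Delta$ others in each $U_j$.

Consider for instance a multicommodity problem with one processor per node, messages delivered in order, and Assumption 2 in force. Suppose that each node keeps updating, and that each update is concurrent with at most $\Delta\ge1$ updates of any one neighbor. Then the stepsize $1/(e(\Delta+1))$ gives convergence, whatever the costs, the node degrees, and the numbers of nodes and commodities.

The next result shows that linear rates of sequential methods are preserved. Here $q$ is treated as a single term, and the staleness need not be bounded.

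**Proposition 5:** Let $\prec$ be transitive on the set of all updates, and let Shearer's condition hold on that set. Suppose that for some $\mu_k\in[0,1]$,

$$q(y^k)-q^*\le(1-\mu_k)\big(q(x^k)-q^*\big),\qquad\forall\,k. \tag{18}$$

Then

$$q(p^k)-q^*\le\big(q(p^0)-q^*\big)\prod_{l\le k}(1-\gamma_l\mu_l). \tag{19}$$

If the views, the stepsizes and the $\mu_k$ are fixed in advance, and (18) holds in expectation, then (19) holds in expectation.

**Proof:** Let $v^0=q(p^0)-q^*$, and define on closed sets

$$v(S)=v^0-\sum_{l\in S}\gamma_l\mu_lv(V_l).$$

This is (10) with $b^0=v^0$ and $b^l=(1-\mu_l)v(V_l)$. Hence

$$v(S)=c_0(S)v^0+\sum_{l\in S}c_l(S)(1-\mu_l)v(V_l).$$

Jensen's inequality, (18), and induction on $|S|$ show that $q(p(S))-q^*\le v(S)$. In the random case the same holds for the expected value, because the weights are deterministic.

In particular $v\ge0$, so $v$ is nonincreasing under inclusion. Therefore

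$$v([k])=v([k-1])-\gamma_k\mu_kv(V_k)\le(1-\gamma_k\mu_k)\,v([k-1]),$$

and (19) follows. Q.E.D.

As an illustration, consider a shared memory with atomic snapshots and a counter, so that $\tau_k$ is known when update $k$ is written. Take $\alpha=1/(B+1)$ and $\gamma_k=\alpha(1-\alpha)^{\tau_k}$. If the *average* of $\tau_1,\dots,\tau_k$ is at most $B$, convexity of the exponential gives $\sum_{l\le k}\gamma_l\ge k\bar\gamma_B$. With $\mu_l=\mu$, the product in (19) is then at most

$$\exp\big(-\mu k/(e(B+1))\big),$$

however large the individual delays may be. The stepsizes do not depend on $\mu$.

## 4. Sharpness of the Conditions

A *pattern* consists of finitely many updates $1,\dots,r$, with given blocks, stepsizes and transitive views. Suppose that a pattern is repeated periodically, with each period seeing all earlier ones. Between repetitions we allow a fixed sequence of updates without staleness, with stepsize $\gamma\in(0,1)$.

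If $Z([k])>0$ for all $k\le r$, then the ratios (6) are periodic and positive. By (7) they are bounded away from zero on each $U_j$. So Proposition 4 applies to every problem satisfying Assumption 2, provided that each block is updated.

If instead some $Z([k])$ is negative, the following result applies to the pattern truncated at $k$.

**Proposition 6:** Consider a pattern on $n$ scalar blocks with $Z([r])<0$, and let $0<\gamma\le1$. There is a problem (1), with $n+1$ equality constraints, separable quadratic costs, some nonnegativity bounds, and a unique dual solution, that has the following property. If the pattern is alternated with a suitable fixed sequence of updates having no staleness and stepsize $\gamma$, then for some starting point the prices and flows are unbounded.

**Proof:** Let $\zeta=-Z([r])>0$ and $M=1+24/\zeta$. Denote the prices by $p=(p_1,\dots,p_n)$ and $z$, let $s=p_1+\dots+p_n$, and consider

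$$q=\tfrac12\Big[s^2+z^2+(s+z)_+^2+(Ms-z)_+^2+\eta\sum_ip_i^2\Big].$$

The function $t^2/2$ is its own conjugate, and $t_+^2/2$ is the conjugate of $f^2/2$ restricted to $f\ge0$. So for $\eta>0$, $q$ is the dual cost of a problem of the stated type. Its only minimizer is zero, and $s$ is one of the flows.

A period consists of the pattern, then $K$ updates of $z$, then $K$ updates of $p_1$, then $K$ updates of $z$. Each group of $K$ updates covers the fraction $1-\kappa$ of the distance to a line minimum, where $\kappa=(1-\gamma)^K$.

Let $T_{\eta,\kappa}(p,z)$ be the state after one period. It is positively homogeneous in $(p,z)$. It is also jointly continuous in $(\eta,\kappa,p,z)$ for $\eta\ge0$ and $\kappa\in[0,1]$, since $q$ is strongly convex along each coordinate.

Take first $\eta=\kappa=0$, and start with $s=-1$, $z=0$. The four phases act as follows.

1) With $z=0$, every minimizer $y^l$ computed in the pattern has $s=0$. By (11), the pattern ends with $s=-Z([r])=\zeta$.

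2) Minimization over $z$ gives $z=(M-1)\zeta/3=8$.

3) Minimization over $p_1$ gives $s=-z/2=-4$.

4) Minimization over $z$ gives $z=0$, as it does whenever $s<0$.

For $\eta=\kappa=0$, all increments depend on the starting point only through $(s,z)$. By continuity there are $\beta>0$ and $R\ge1$ such that a period starting with $s=-1$, $|z|\le\beta$ ends with $s\le-3$, $z=0$, and changes $p$ by at most $R$ in Euclidean norm. Consider the nonempty compact set

$$Q=\{(p,z)\mid s=-1,\ |z|\le\beta,\ \|p\|\le R\}.$$

The mapping $T_{0,0}$ sends $Q$ into the set where $s\le-3$, $z=0$, $\|p\|\le2R$. By uniform continuity, for small $\eta>0$ and large $K$ the mapping $T_{\eta,\kappa}$ sends $Q$ into the set where

$$s\le-\tfrac52,\qquad|z|\le\beta,\qquad\|p\|\le\tfrac52R.$$

Every point of this set lies in $\lambda Q$ for some $\lambda\ge5/2$. By homogeneity, a run starting in $Q$ multiplies $|s|$ by at least $5/2$ in each period. Q.E.D.

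We can now identify the largest constant stepsize that is safe for a given staleness.

**Proposition 7:** Let $B\ge1$ and $0<\gamma\le1$. The following are equivalent:

a) $\gamma\le B^B/(B+1)^{B+1}$.

b) We have $q(p^k)\to q^*$ for every problem (1) satisfying Assumption 2, and every run with constant stepsize $\gamma$ that satisfies Assumption 1, has staleness at most $B$, and updates each block infinitely often.

**Proof:** Propositions 2 and 4 show that a) implies b).

For the converse, let $B+1$ processors update in cyclic order, with $V_k=[k-B-1]$. These views are transitive, and each processor sees its own earlier updates. The numbers $Z_k=Z([k])$ satisfy

$$Z_k=Z_{k-1}-\gamma Z_{k-B-1}\quad(k\ge1),\qquad Z_k=1\quad(k\le0).$$

If b) holds, no $Z_k$ is negative. Otherwise Proposition 6 would give a run in which the prices are unbounded, and hence so is $q(p^k)$. No $Z_k$ is zero either, since a first zero would be followed by a negative value.

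The ratios $\rho_k=Z_k/Z_{k-1}$ are therefore positive, and

$$\rho_k=1-\frac{\gamma}{\rho_{k-1}\cdots\rho_{k-B}}\quad(k\ge1),\qquad\rho_k=1\quad(k\le0).$$

By induction they are nonincreasing. Their limit $\rho\in[0,1]$ satisfies $\gamma=(1-\rho)\rho^B$, so $\gamma\le\bar\gamma_B$ by (9). Q.E.D.

We end by showing that Assumption 1 cannot be omitted once a term involves three processors.

**Example:** Fix any $\gamma\in(0,1]$. Take three scalar prices $p_1,p_2,z$, let $s=p_1+p_2$, and consider

$$q=\tfrac12\big[s^2+z^2+(p_1+z)^2+(Ms-z)_+^2\big].$$

This is the dual cost of a quadratic program, and its only minimizer is zero.

Update $p_1$, $p_2$, $z$ in cyclic order, with stepsize $\gamma$. All information is current, with one exception: the update of $z$ sees the latest update of $p_2$ but not the latest update of $p_1$. The staleness is at most $2$, and causality fails.

Let $\eta=\gamma^2/20$, and suppose that a cycle starts with $z=1$ and $|p_1|,|p_2|\le\eta$. The minimizer over $p_1$ is $-(p_2+1)/2$. After the first update the sum of the two prices is therefore

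$$s'=(1-\gamma)s+\gamma(p_2-1)/2\le2\eta-\gamma/2.$$

The minimizer over $p_2$ makes this sum zero, so the second update adds $-\gamma s'$ to $p_2$. The third update then sees the sum

$$\hat s=s-\gamma s'\ge\gamma^2/2-4\eta=0.3\,\gamma^2.$$

Its minimizer $\hat z$ solves $2\hat z+p_1=(M\hat s-\hat z)_+$, with $p_1$ at its old value. Hence

$$\hat z\ge(0.3\,\gamma^2M-1)/3.$$

If $M$ is large enough, the cycle ends with $z\ge\gamma\hat z\ge1/\eta$, while $|p_1|,|p_2|\le1$. After division by $z$ the state again satisfies the initial conditions. By homogeneity, $z$ grows by a factor of at least $20/\gamma^2$ in every cycle.

Thus for staleness $2$ the stepsize $4/27$ is safe for all problems satisfying Assumption 2 when delivery is causal, and no positive stepsize is safe for all of them when it is not.
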